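\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\simplex}{\Lambda_{m-1}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1}}
\newcommand{\contrib}[1]{\smallskip\noindent\underline{\textsf{#1}}~}

\title{\textbf{Smoothed Robustness of Stable Matchings, and Its Price,\\
When Salience Determines Preferences}}
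\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ronen, Ravi and Kraus study markets in which colleges rank students by
salience-weighted sums of attributes. They define the robustness radius of a
stable matching and show how to compute it. We ask how large this radius is, and
what it costs to make it large. In the worst case every stable matching has
radius zero. We therefore leave the market arbitrary and assume that the salience
vectors are drawn independently with bounded densities. The bounds below treat
the density bound and the number of attributes as constants.

First, consider a one-to-one market with $n$ students and fixed nonnegative
separable costs, and let $K\ge2$ and $\lambda>1$. The probability that the
minimum cost of a stable matching lies in $[1,K]$, and grows by a factor of at
least $\lambda$ when radius $r$ is required, is
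$O(rn^2\min\{n,1+\log_\lambda K\})$. This is tight in all four parameters, with
two attributes and density bound $5$. Second, with arbitrary capacities and $Q$
seats in total, either deferred acceptance outcome has radius below $r$ with
probability $O(nQr)$. Thus, in one-to-one markets, deferred acceptance guarantees
a radius of order $n^{-2}$ with constant probability. No rule guarantees more,
and exact cost minimization guarantees only $n^{-3}$. Finally, when a college of
capacity $q$ moves its salience along a line, each deferred acceptance outcome
changes $O(nq)$ times. For $q\ge4$ there are markets in which every choice of
stable matchings changes $\Omega(nq)$ times.
\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Background and Motivation}

A stable matching~\cite{GS62} is computed from the preferences that agents hold
at one moment, and it may acquire a blocking pair when they change. Ronen, Ravi
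and Kraus~\cite{RRK26} proposed a geometric measure of this risk. Students have
public attribute vectors, each college weighs the attributes by its own
\emph{salience vector}, and the \emph{robustness radius} of a matching is the
distance the weights can move before a blocking pair appears. They compute the
radius of a given matching. They also give computable bounds on the largest
radius of any stable matching, and on the least cost of a stable matching with a
prescribed radius.

These algorithms evaluate one instance at a time. They leave open what values a
market designer should expect. \emph{How much robustness does a market of a given
size offer, and how much of it survives when the matching must also be cheap?}

There is no worst-case guarantee, because a college may be on the verge of
reversing the comparison that decides its partner. On the other hand, a market
with uniformly random lists has none of the attribute structure that motivates
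the model. We use smoothed analysis~\cite{ST04,BV06}: an adversary designs the
market, but controls the salience vectors only up to independent noise.

A union bound gives a baseline. Each of $n$ colleges makes about $n^2$
comparisons, so with constant probability no ranking changes within a radius of
order $n^{-3}$. A given matching depends on fewer than $n$ comparisons per
college, which suggests $n^{-2}$. However, the matching itself depends on the
salience vectors, so it may select exactly the comparisons that are close. We
show that this does happen for minimum-cost stable matchings and does not happen
for deferred acceptance. We also determine how much cost must be given up to pass
from one scale to the other.

\head{Model overview.}
There are $n$ students with $m\ge2$ attributes each. A market is \emph{basic} if
it is one-to-one and balanced with complete lists, as in~\cite{RRK26}. We also
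allow capacities, with $Q$ seats in total. The salience profile is
\emph{$\phi$-smooth} if its vectors are independent and each has density at most
$\phi$ relative to the uniform distribution on the simplex. We write $r^*(\mu)$
for the radius of a stable matching $\mu$, $R$ for the largest such radius, and
$C^*(r)$ for the least cost of a stable matching with radius at least $r$. Costs
are separable, nonnegative and fixed before the profile is drawn. Throughout,
\[
\kappa:=m^2(m-1)^2/2 .
\]

\subsection{Summary of Contributions}

Our upper bounds on failure probabilities hold for every $\phi$-smooth profile.
They need no separation or genericity of the attribute vectors.

\contrib{1. The price of robustness.}
In a basic market, every nondecreasing concave function $\psi$ with values in
$[0,1]$ satisfies
\[
\E\bigl[\psi(C^*(r))-\psi(C^*(0))\bigr]\le\kappa\phi n^2r
\]
(Theorem~\ref{thm:main}). It follows that, for $\lambda>1$ and $K\ge2$,
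\begin{equation}\label{eq:tradeoff}
\Pr\bigl[\,1\le C^*(0)\le K\text{ and }C^*(r)\ge\lambda C^*(0)\,\bigr]
\le3\kappa\phi n^2Lr,\qquad L:=\min\{n,\,1+\log_\lambda K\}.
\end{equation}

\contrib{2. Robustness of deferred acceptance.}
With arbitrary capacities, the student-optimal and the college-optimal stable
matching each have radius below $r$ with probability at most $4\kappa\phi nQr$
(Theorem~\ref{thm:DA}).

\contrib{3. Tightness with two attributes.}
In one family of basic markets with uniform salience, $n^2R$ converges in
distribution to a standard exponential variable (Proposition~\ref{prop:exp}). For
every $\phi\ge5$, the bound~\eqref{eq:tradeoff}, truncated at $1$, is attained up
to an absolute constant for all $n\ge14$, $r$, $\lambda$ and $K$
(Theorem~\ref{thm:costlower}). The restriction to unit capacities is necessary:
Theorem~\ref{thm:main} fails by a factor of order $n$ when colleges may have two
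seats (Proposition~\ref{prop:two}).

\contrib{4. The number of changes under salience drift.}
When one college of capacity $q$ moves its salience along a line, each deferred
acceptance outcome changes at most $2n(q+1)$ times (Theorem~\ref{thm:DA}). For
every $q\ge4$ there are arbitrarily large markets, with all capacities equal to
$q$, in which every choice of stable matchings changes $\Omega(nq)$ times
(Theorem~\ref{thm:caplower}).

\subsection{Related Work}

\noindent\textbf{Robustness under salience perturbations.}
The model, the radius and the function $C^*$ are due to Ronen, Ravi and
Kraus~\cite{RRK26}. They start their search for the most robust matching from the
radius of the college-optimal one. Our results show that this starting value
already has the best smoothed guarantee in terms of $n$. Zhang and
Yokoo~\cite{ZY26} also consider random weights on features. As in Aziz et
al.~\cite{Aziz20}, their matching is chosen before the preferences are drawn, and
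the objective is its probability of being stable. We choose the matching after
the draw and measure its distance from instability. We know of no earlier
smoothed bound on this distance or on its cost.

\head{Robustness under ordinal perturbations.}
Chen, Skowron and Sorge~\cite{CSS21} study robustness to swaps and its tradeoff
with welfare. Pittel~\cite{Pittel19} studies stability when the preferences of
both sides are random partial orders. Gangam et al.~\cite[Theorem~4 and
Corollary~1]{GMRV26} show that the matchings that are stable under several
profiles differing on one side form a sublattice. Their argument is the first
step of Lemma~\ref{lem:submodular}. Eiben et al.~\cite{Eiben21} use submodularity
for a different purpose, to minimize the number of swaps that make a matching
stable.

\head{Smoothed analysis and noise stability.}
The bounded-density model follows Beier and V\"ocking~\cite{BV06}, who bound
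optimality gaps in binary optimization. Friedlander~\cite{Fried26} bounds the
stability radius of linear optimization over $0/1$ polytopes with Gaussian costs.
In those works each binary variable has its own random coefficient. Here the
costs are fixed, and $m-1$ random numbers determine a college's entire ranking.
Lemma~\ref{lem:layer} extends the classical fact that a convex set has a thin
boundary layer. It is related in spirit to the noise stability of submodular
functions under product distributions~\cite{CKKL12}.

\head{Cutoffs and levels in line arrangements.}
Section~\ref{sec:DA} uses the familiar description of stable matchings by cutoffs
and demand~\cite{AL16}, together with substitutability and the law of aggregate
demand~\cite{HM05}. For a college without competitors, counting the changes of
its top $q$ students is the planar $k$-set problem, for which Dey~\cite{Dey98}
proved the bound $O(nq^{1/3})$. Our Lemma~\ref{lem:crossing} adapts the counting
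arguments of Lov\'asz~\cite{Lov71} and of Alon and Gy\H{o}ri~\cite{AG86} to a
demand function. Theorem~\ref{thm:caplower} shows that Dey's bound does not
extend to markets, even with two colleges.

\head{Roadmap.}
Section~\ref{sec:model} fixes the notation, and Section~\ref{sec:geometry} proves
the geometric estimates. Section~\ref{sec:price} bounds the price of robustness,
and Section~\ref{sec:DA} treats deferred acceptance. Section~\ref{sec:lower}
constructs the markets that show tightness.

\section{Model and Notation}\label{sec:model}

\noindent\textbf{Agents and matchings.}
Let $A$ be a set of $n$ students and $B$ a set of colleges. College $b$ has
capacity $q_b\ge1$, and $Q=\sum_bq_b$. Each student has a strict list of
colleges, all of which it prefers to being unmatched. Colleges find every student
acceptable. A matching $\mu$ assigns each student to at most one college on its
list and respects the capacities. The market is \emph{basic} if $|B|=n$, all
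capacities are $1$ and all lists are complete.

\head{Attributes and salience.}
Student $a$ has attributes $\vu(a)\in\mathbb{R}^m_{\ge0}$. College $b$ has a
salience vector $\vs(b)$ in the probability simplex $\simplex$. A vector $\vs$
ranks the students by decreasing score $\vs\cdot\vu(a)$, with ties broken by a
fixed order. We denote this ranking by $\succ_{\vs}$ and define it on the whole
hyperplane $\sum_is_i=1$. A \emph{prefix} is an initial segment of a ranking.

\head{Stability.}
Let $\cH_\mu(b)$ be the set of students who list $b$ and prefer it to their
assignment. We say that $\mu$ is \emph{stable at $b$ under $\vs$} if
$\cH_\mu(b)=\emptyset$, or if $b$ is full and $a\succ_{\vs}x$ for all
$a\in\mu^{-1}(b)$ and $x\in\cH_\mu(b)$. It is \emph{stable} if it is stable at
every $b$ under $\vs(b)$. Stable matchings of a basic market are bijections.

\head{Radius and cost.}
The radius $r^*(\mu)$ of a stable matching is the supremum of all $r$ such that
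$\mu$ is stable at every $b$ under every $\hat\vs\in\simplex$ with
$\|\hat\vs-\vs(b)\|_\infty\le r$. Given costs $c_{ab}\ge0$, let $C(\mu)$ be the
total cost of the pairs in $\mu$. With $\min\emptyset=\infty$, put
\[
R=\max\{r^*(\mu):\mu\text{ stable}\},\qquad
C^*(r)=\min\{C(\mu):\mu\text{ stable},\ r^*(\mu)\ge r\}.
\]

\head{Other norms and support budgets.}
Our radius is that of~\cite{RRK26} with $p=\infty$ and $k=m$. Every other choice
of norm $p$ and support budget $k$ allows fewer perturbations, so our guarantees
hold for all choices. For $m=2$ and interior salience vectors the radii differ by
a factor of at most $2$, so tightness holds for all choices as well.

\head{Smoothed profiles.}
The lists, capacities, attributes and costs are fixed first. The vectors $\vs(b)$
are then drawn independently, possibly from different distributions. The profile
is \emph{$\phi$-smooth} if each distribution has density at most $\phi$ relative
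to the uniform probability measure on $\simplex$.

\head{Classical facts.}
We use the following facts, which hold for arbitrary strict rankings;
see~\cite{GI89,RS90}.
\begin{enumerate}
\item[(F1)] Student-proposing and college-proposing deferred acceptance return
stable matchings $\mu_A$ and $\mu_B$. Every student weakly prefers $\mu_A$ to any
stable matching, and any stable matching to $\mu_B$.
\item[(F2)] In a one-to-one market, giving every student the better of its
partners in two stable matchings yields a stable matching. So does giving every
student the worse one.
\item[(F3)] A college with a free seat in some stable matching has the same
students in all stable matchings.
\item[(F4)] Adding colleges to the market makes every student weakly better off
in the student-optimal stable matching.
\end{enumerate}

\section{Geometry of Near-Ties}\label{sec:geometry}

We first replace a ball of perturbations by finitely many translations. Fix $r>0$
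and put $h=mr/2$. Let $\cE=\{\ve_i-\ve_j:i\ne j\}$, where the $\ve_i$ are the
unit vectors.

\begin{lemma}[Reduction to lines]\label{lem:lines}
\leavevmode
\begin{enumerate}
\item[(a)] Let $\vs,\hat\vs\in\simplex$ satisfy $\|\hat\vs-\vs\|_\infty\le r$. If
$x\succ_{\hat\vs}a$, then $x\succ_{\vs+h\ve}a$ for some $\ve\in\cE$.
\item[(b)] Let $\ve\in\cE$, and let $F\ge0$ be a measurable function on the
hyperplane with $\int_{\mathbb R}F(\vs_0+t\ve)\,dt\le I$ for every $\vs_0$. If
$\vs$ has density at most $\phi$, then $\E F(\vs)\le(m-1)\phi I$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\vv=\vu(x)-\vu(a)$. Choose $i\ne j$ with $v_i$ largest and $v_j$
smallest, and let $\ve=\ve_i-\ve_j$. The coordinates of $\hat\vs-\vs$ sum to
zero, so
\[
(\hat\vs-\vs)\cdot\vv
=(\hat\vs-\vs)\cdot\Bigl(\vv-\frac{v_i+v_j}{2}\mathbf 1\Bigr)
\le mr\,\frac{v_i-v_j}{2}=h\,\ve\cdot\vv .
\]
Thus the lead of $x$ over $a$ at $\vs+h\ve$ is at least its lead at $\hat\vs$.

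(b) For $\ve=\ve_i-\ve_j$, use the coordinates $(s_l)_{l\ne j}$, in which $\ve$
is a coordinate direction. The Lebesgue density of $\vs$ is at most
$(m-1)!\,\phi$, and the projection of the simplex along $\ve$ has volume
$1/(m-2)!$. Apply Fubini's theorem.
\end{proof}

For a student $a$, define the students who beat $a$, and those who can beat $a$
after a perturbation:
\[
T_a(\vs)=\{x:x\succ_{\vs}a\},\qquad
T^r_a(\vs)=\bigcup\{T_a(\hat\vs):\hat\vs\in\simplex,\
\|\hat\vs-\vs\|_\infty\le r\}.
\]
Recall that $f$ is \emph{submodular} if $f(T\cup T')+f(T\cap T')\le f(T)+f(T')$.
The point of the next lemma is that its bound does not depend on $n$.

\begin{lemma}[Submodular boundary layer]\label{lem:layer}
Let $f:2^A\to[0,1]$ be nondecreasing and submodular, and let $\vs$ have density
at most $\phi$. Then for every $a\in A$,
\[
\E\bigl[f(T^r_a(\vs))-f(T_a(\vs))\bigr]\le\kappa\phi r .
\]
\end{lemma}

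\begin{proof}
Write $T=T_a(\vs)$ and $T_{\ve}=T_a(\vs+h\ve)$. By Lemma~\ref{lem:lines}(a), we
have $T^r_a(\vs)\subseteq\bigcup_{\ve}T_{\ve}$. Monotonicity and submodularity
give
\[
f(T^r_a(\vs))-f(T)\le\sum_{\ve\in\cE}\bigl(f(T\cup T_{\ve})-f(T)\bigr).
\]
Fix $\ve$ and let $P=\{x:\ve\cdot\vu(x)>\ve\cdot\vu(a)\}$. As the salience moves
in direction $\ve$, members of $P$ can only enter $T_a$, and other students can
only leave it. Hence the sets $T$ and $T_{\ve}\cap P$ have union $T\cup T_{\ve}$
and intersection $T\cap P$. With $G(\vs)=f(T_a(\vs)\cap P)$, submodularity gives
\[
f(T\cup T_{\ve})-f(T)\le G(\vs+h\ve)-G(\vs).
\]
On each line in direction $\ve$, the function $G$ is nondecreasing with values in
$[0,1]$. The right-hand side is therefore nonnegative and has integral at most
$h$ on that line. By Lemma~\ref{lem:lines}(b), its expectation is at most
$(m-1)\phi h$. Summing over the $m(m-1)$ directions gives $\kappa\phi r$.
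\end{proof}

The baseline from the introduction is a special case.

\begin{corollary}[All stable matchings]\label{cor:baseline}
In a basic market with a $\phi$-smooth profile, with probability at least
$1-\kappa\phi n^3r$ every stable matching has radius at least $r$.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:layer} to $f(T)=\mathbf 1[x\in T]$, for every college and
every ordered pair $(a,x)$. Outside an event of probability at most
$\kappa\phi n^3r$, no ranking changes within distance $r$.
\end{proof}

\section{The Price of Robustness}\label{sec:price}

In this section the market is basic. We impose robustness on one college at a
time and show that each step is governed by submodular functions.

Fix a college $b$. For every $b'\ne b$, fix a nonempty set
$\Sigma_{b'}\subseteq\simplex$. Let $\cF_a$ be the set of bijections $\mu$ with
$\mu(a)=b$ that are stable at every $b'\ne b$ under every vector in
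$\Sigma_{b'}$. For $T\subseteq A$, define
\[
g_a(T)=\min\{C(\mu):\mu\in\cF_a,\ \cH_\mu(b)\cap T=\emptyset\}\in[0,\infty].
\]
Call $\psi:[0,\infty]\to[0,1]$ \emph{admissible} if it is nondecreasing on
$[0,\infty]$ and concave on $[0,\infty)$. Jumps at $0$ and at $\infty$ are
allowed.

\begin{lemma}[Submodularity of the cost]\label{lem:submodular}
For every admissible $\psi$, the function $\psi\circ g_a$ is nondecreasing and
submodular.
\end{lemma}

\begin{proof}
Monotonicity is immediate. If $g_a(T)=\infty$, then $g_a(T\cup T')=\infty$, and
the submodular inequality follows from $g_a(T\cap T')\le g_a(T')$. By symmetry,
we may assume that $x=g_a(T)$ and $y=g_a(T')$ are both finite. Let them be
attained by $\mu$ and $\nu$.

Let $\mu^+$ give each student the better of its partners in $\mu$ and $\nu$, and
let $\mu^-$ give it the worse one. Choose any vector from each $\Sigma_{b'}$, and
give $b$ any ranking with $a$ first. Both $\mu$ and $\nu$ are stable under these
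rankings, so $\mu^+$ and $\mu^-$ are stable under them by (F2). The matchings
$\mu^\pm$ do not depend on the chosen vectors, so they belong to $\cF_a$.
Moreover,
\[
\cH_{\mu^+}(b)=\cH_\mu(b)\cap\cH_\nu(b),\qquad
\cH_{\mu^-}(b)=\cH_\mu(b)\cup\cH_\nu(b).
\]
The first set avoids $T\cup T'$ and the second avoids $T\cap T'$. Since
$C(\mu^+)+C(\mu^-)=x+y$, we obtain $g_a(T\cup T')\le x+y-z$, where
$z=g_a(T\cap T')\le\min\{x,y\}$. Finally, concavity gives
$\psi(x+y-z)+\psi(z)\le\psi(x)+\psi(y)$.
\end{proof}

We can now prove the main result of this section.

\begin{theorem}[Smoothed price of robustness]\label{thm:main}
Consider a basic market with fixed nonnegative costs and a $\phi$-smooth profile.
For every admissible $\psi$ and every $r>0$,
\[
\E\bigl[\psi(C^*(r))-\psi(C^*(0))\bigr]\le\kappa\phi n^2r .
\]
\end{theorem}

\begin{proof}
Number the colleges $b_1,\dots,b_n$. Let $V_i$ be the least cost of a bijection
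that is stable at each $b_j$ under $\vs(b_j)$ and, for $j\le i$, also under every
vector of $\simplex$ within distance $r$ of $\vs(b_j)$. Then $V_0=C^*(0)$ and
$V_n\ge C^*(r)$.

Fix $i$, put $b=b_i$ and $\vs=\vs(b)$, and condition on the other salience
vectors. By independence, $\vs$ still has density at most $\phi$. The definitions
of $V_{i-1}$ and $V_i$ impose the same conditions on the other colleges. These
conditions determine sets $\Sigma_{b'}$, and hence functions
$f_a=\psi\circ g_a$, that do not depend on $\vs$.

A bijection with $\mu(a)=b$ is stable at $b$ under $\hat\vs$ exactly when
$\cH_\mu(b)\cap T_a(\hat\vs)=\emptyset$. Therefore
\[
\psi(V_i)-\psi(V_{i-1})=\min_af_a(T^r_a(\vs))-\min_af_a(T_a(\vs))
\le\sum_{a\in A}\bigl(f_a(T^r_a(\vs))-f_a(T_a(\vs))\bigr),
\]
because every summand is nonnegative. By Lemmas~\ref{lem:submodular}
and~\ref{lem:layer}, the sum has expectation at most $\kappa\phi nr$. Summing
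over $i$ completes the proof.
\end{proof}

\begin{corollary}[Robustness--cost tradeoff]\label{cor:tradeoff}
Under the assumptions of Theorem~\ref{thm:main}:
\begin{enumerate}
\item[(a)] each of the events $R<r$ and $C^*(0)=0<C^*(r)$ has probability at most
$\kappa\phi n^2r$;
\item[(b)] inequality~\eqref{eq:tradeoff} holds for all $\lambda>1$ and $K\ge2$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Take $\psi(x)=\mathbf 1[x=\infty]$ and $\psi(x)=\mathbf 1[x>0]$,
respectively.

(b) Let $\psi_0(x)=x$ for $x\le1$, and $\psi_0(x)=1+\ln\min\{x,\lambda K\}$ for
$x\ge1$. Then $\psi=\psi_0/(1+\ln(\lambda K))$ is admissible. On the event
in~\eqref{eq:tradeoff}, we have $\psi_0(C^*(r))-\psi_0(C^*(0))\ge\ln\lambda$. By
Markov's inequality and $1\le2\ln K$, the event has probability at most
\[
\kappa\phi n^2r\,\frac{1+\ln K+\ln\lambda}{\ln\lambda}
\le3\kappa\phi n^2r\,(1+\log_\lambda K).
\]
By Corollary~\ref{cor:baseline}, its probability is also at most
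$\kappa\phi n^3r$.
\end{proof}

For example, suppose that the costs are integers bounded by a polynomial in $n$,
that $m$ is fixed, and that $0<\delta\le1$. With probability at least $0.99$,
some stable matching costs at most $(1+\delta)C^*(0)$ and has radius
$\Omega(\delta/(\phi n^2\log n))$.

\section{Deferred Acceptance with Capacities}\label{sec:DA}

Corollary~\ref{cor:tradeoff} shows that a robust stable matching usually exists.
We now show that deferred acceptance usually finds one, with arbitrary capacities
and possibly incomplete lists.

\subsection{The demand faced by one college}

Fix a college $b$ of capacity $q$ and the rankings of all other colleges. For
$T\subseteq A$, let $\cM(T)$ be the market in which $b$ has $n+1$ seats and is
deleted from the lists of the students outside $T$. By (F3), $b$ has the same set
of students in all stable matchings of $\cM(T)$. Call this set $D(T)$. It does
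not depend on the ranking of $b$.

\begin{lemma}[Demand]\label{lem:demand}
If $T\subseteq T'$, then $D(T')\cap T\subseteq D(T)$ and $|D(T)|\le|D(T')|$.
\end{lemma}

\begin{proof}
Let $\nu$ and $\nu'$ be the student-optimal stable matchings of $\cM(T)$ and
$\cM(T')$. In $\cM(T)$, college $b$ is equivalent to a private one-seat college
for each member of $T$. By (F4), every student weakly prefers $\nu'$ to $\nu$. If
$x\in D(T')\cap T$, then $b=\nu'(x)\succeq_x\nu(x)\succeq_xb$, so $x\in D(T)$.

A college $b'\ne b$ with a free seat in $\nu$ has $\cH_\nu(b')=\emptyset$, so it
gains no student in $\nu'$. Thus no college other than $b$ has more students in
$\nu'$ than in $\nu$. Since $\nu'$ matches at least as many students as $\nu$, we
get $|D(T')|\ge|D(T)|$.
\end{proof}

\begin{lemma}[Crossing a level]\label{lem:crossing}
Let $P\subseteq A$, and let $T_0,T_1,\dots$ be a finite sequence of subsets of
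$A$ such that $T_i\cap P$ is nondecreasing and $T_i\setminus P$ is nonincreasing.
For every integer $j\ge0$, the truth value of $|D(T_i)|\le j$ changes at most
$2(j+1)$ times.
\end{lemma}

\begin{proof}
Put $\alpha_i=|D(T_i)\cap P|$ and $I=T_i\cap T_{i+1}$. The set $I$ contains
$T_i\cap P$ and $T_{i+1}\setminus P$. By the first part of
Lemma~\ref{lem:demand},
\[
D(T_i)\cap P\subseteq D(I)\cap P,\qquad
D(T_{i+1})\setminus P\subseteq D(I)\setminus P .
\]
These inclusions and the second part of the lemma give
\[
\alpha_{i+1}-\alpha_i\ge|D(T_{i+1})|-|D(I)|
\ge\max\{0,\ |D(T_{i+1})|-|D(T_i)|\}.
\]
So $\alpha_i$ never decreases. At a step with $|D(T_i)|\le j<|D(T_{i+1})|$, it
strictly increases from a value in $\{0,\dots,j\}$. There are at most $j+1$ such
steps. Reversing the sequence and replacing $P$ by $A\setminus P$ bounds the
steps in the other direction.
\end{proof}

\subsection{Cutoff sets and the radius}

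For a salience vector $\vs$ of $b$, define
\[
X_A(\vs)=\{a:|D(T_a(\vs)\cup\{a\})|\le q\},\qquad
X_B(\vs)=\{a:|D(T_a(\vs))|\le q-1\}.
\]
By Lemma~\ref{lem:demand}, $X_A(\vs)$ is the longest prefix of $\succ_{\vs}$ with
$|D|\le q$. Likewise, $X_B(\vs)$ is the shortest prefix with $|D|\ge q$, or $A$
if there is none.

\begin{lemma}[Cutoff sets]\label{lem:cutoff}
Let $b$ rank by $\succ_{\vs}$, and let $(\mu,X)$ be $(\mu_A,X_A(\vs))$ or
$(\mu_B,X_B(\vs))$. Then $\mu^{-1}(b)\subseteq X$ and
$\cH_\mu(b)\cap X=\emptyset$. Moreover, $\mu$ depends on $\vs$ only through $X$.
\end{lemma}

\begin{proof}
Two observations follow from the definition of stability.
\begin{enumerate}
\item[(i)] If $\nu$ is stable, $\nu^{-1}(b)\subseteq T$ and
$\cH_\nu(b)\cap T=\emptyset$, then $\nu$ is stable in $\cM(T)$.
\item[(ii)] If $T$ is a prefix with $|D(T)|=q$, or if $T=A$ and $|D(A)|<q$, then
every stable matching of $\cM(T)$ is stable in the original market.
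\end{enumerate}
If $b$ has a free seat in $\mu$, then $\cH_\mu(b)=\emptyset$. By (i), $|D(A)|<q$,
so $X=A$ and the first assertion holds.

Otherwise, let $Y$ be the shortest prefix containing $\mu^{-1}(b)$. It avoids
$\cH_\mu(b)$, so $|D(Y)|=q$ by (i). Hence
$X_B(\vs)\subseteq Y\subseteq X_A(\vs)$ and $|D(X)|=q$. Take a stable matching
$\nu$ of $\cM(X)$. By (ii), it is stable in the original market, so (F1) applies
to it.

If $\mu=\mu_A$, then $\mu^{-1}(b)\subseteq Y\subseteq X$. Every $x\in X$ who
lists $b$ has $\mu_A(x)\succeq_x\nu(x)\succeq_xb$, so $x\notin\cH_\mu(b)$.

If $\mu=\mu_B$, then $X\subseteq Y$ avoids $\cH_\mu(b)$. Every
$x\in\nu^{-1}(b)\subseteq X$ therefore has
$\mu_B(x)\succeq_xb=\nu(x)\succeq_x\mu_B(x)$. These $q$ students fill $b$ in
$\mu_B$, so $\mu^{-1}(b)\subseteq X$.

In all cases, (i) and (ii) now show that $\mu_A$ is the student-optimal stable
matching of $\cM(X_A(\vs))$, and that $\mu_B$ is the student-pessimal stable
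matching of $\cM(X_B(\vs))$.
\end{proof}

\begin{theorem}[Deferred acceptance]\label{thm:DA}
Consider any market, and let $\mu$ be the rule $\mu_A$ or the rule $\mu_B$.
\begin{enumerate}
\item[(a)] If $\vs(b)$ moves along a line and the other salience vectors are
fixed, then $\mu$ changes at most $2n(q_b+1)$ times.
\item[(b)] If the profile is $\phi$-smooth, then
$\Pr[r^*(\mu)<r]\le4\kappa\phi nQr$ for every $r>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $X$ be the corresponding cutoff set of $b$, and let $\vv$ be the
direction of motion. For a student $a$, put
$P=\{x:\vv\cdot\vu(x)>\vv\cdot\vu(a)\}$. The successive values of $T_a$, and
those of $T_a\cup\{a\}$, satisfy the hypothesis of Lemma~\ref{lem:crossing}. So
$a$ enters or leaves $X$ at most $2(q_b+1)$ times. Thus $X$ changes at most
$2n(q_b+1)$ times, and so does $\mu$ by Lemma~\ref{lem:cutoff}.

(b) If $r^*(\mu)<r$, there are $b$, $a\in\mu^{-1}(b)$ and $x\in\cH_\mu(b)$ such
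that $x\succ_{\hat\vs}a$ for some $\hat\vs$ within distance $r$ of $\vs=\vs(b)$.
By Lemma~\ref{lem:lines}(a), $x\succ_{\vs+h\ve}a$ for some $\ve\in\cE$. By
Lemma~\ref{lem:cutoff}, $X(\vs)$ contains $a$ but not $x$. It is therefore not a
prefix of $\succ_{\vs+h\ve}$, and so $X(\vs+h\ve)\ne X(\vs)$.

Fix $b$ and $\ve$, and condition on the other salience vectors. By the proof of
(a), on each line in direction $\ve$ the points with $X(\vs+h\ve)\ne X(\vs)$ have
measure at most $2n(q_b+1)h\le4nq_bh$. By Lemma~\ref{lem:lines}(b), this event
has probability at most $4(m-1)\phi nq_bh$. Sum over $\ve$ and $b$.
\end{proof}

\section{Tightness of the Bounds}\label{sec:lower}

All markets in this section have $m=2$, and we write $\vs=(\sigma,1-\sigma)$. Any
family of scores that are affine in $\sigma$ comes from attribute vectors: take
the values at $\sigma=1$ and $\sigma=0$, and add a common constant to make them
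nonnegative.

\subsection{The most robust matching}

\begin{proposition}[An exact law]\label{prop:exp}
For every $n\ge2$ there is a basic market such that, with independent uniform
salience vectors,
\[
\Pr[R\ge r]=\prod_{j=1}^{n-1}(1-2jr)\qquad\text{for }0\le r\le\frac1{2n}.
\]
In particular, $\Pr[n^2R\ge x]\to\exp(-x)$ for every $x\ge0$.
\end{proposition}

\begin{proof}
Give student $i$ the score $2\theta_i\sigma-\theta_i^2$, where
$\theta_i=(i-\frac12)/n$. A college then ranks the students by increasing
distance $|\theta_i-\sigma|$. Let all students rank the colleges in the same
order. In the unique stable matching the colleges choose in that order, and
$\cH_\mu(b)$ is the set of students left after $b$ has chosen.

Suppose that $j+1$ students are available to $b$. Its choice changes at the $j$
midpoints between their consecutive values $\theta_i$. These midpoints are at
least $1/n$ from each other and from $0$ and $1$. Whatever happened earlier, the
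salience of $b$ is at distance at least $r$ from all of them with probability
$1-2jr$.
\end{proof}

\subsection{Line markets}

The remaining constructions begin with a market in which the preferences of only
one college vary.

\begin{definition}[Line market]
A \emph{line market of width $W$} is a market in which every student has a score
that is affine in a real parameter. A distinguished college $b$ ranks by the
scores at a parameter $t\in[0,W]$. Every other college is either \emph{left} or
\emph{right}. A left college uses a parameter at most $-W$, and a right college
uses a parameter at least $2W$. Its order on the students who list it must be the
same for all such parameters.
\end{definition}

The next lemma compresses $[0,W]$ into a short interval of salience vectors. It
uses $N$ copies of $b$, so that one copy is likely to land there.

\begin{lemma}[Amplification]\label{lem:amplify}
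Take a line market with costs in which $b$ has capacity $q$, and let $N\ge1$ and
$\phi\ge5$. By adding $Nq$ students and $N-1$ colleges of capacity $q$, one
obtains a market with a $\phi$-smooth profile, an event $E$ with $\Pr[E]\ge1/3$,
and a parameter $t$ that is uniform on $[0,W]$ given $E$. On $E$:
\begin{enumerate}
\item[(a)] there is a cost-preserving map from its stable matchings onto those of
the line market at $t$;
\item[(b)] for every $r>0$, the image of a matching with radius at least $r$ is
stable in the line market at all $t'\in[0,W]$ with $|t'-t|<\rho:=N\phi Wr$.
\end{enumerate}
\end{lemma}

\begin{proof}
Replace $b$ by $N$ copies with the same costs, placed consecutively in every list
that contains $b$. Give each copy $q$ private students, who list only that copy
and have cost zero. Their score is $\Gamma(t-3W/2)$. Choose $\Gamma$ so large
that they are below all original students on $[0,W]$ and above all of them on
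$[2W,(N+1)W]$.

Identify $\sigma$ with the parameter $W/2+N\phi W(\sigma-\frac12)$. Since
$\phi\ge5$, the range of this parameter contains $[-(N+1)W,(N+2)W]$. Left
colleges, right colleges and copies draw their parameters independently and
uniformly from
\[
[-(N+1)W,-W],\qquad[2W,(N+2)W],\qquad[0,W]\cup[2W,(N+1)W],
\]
respectively. Each set has length $NW$, which is length $1/\phi$ in $\sigma$. So
the profile is $\phi$-smooth.

Let $E$ be the event that exactly one copy lands in $[0,W]$, and let $t$ be its
parameter. Then $\Pr[E]=(1-1/N)^{N-1}\ge1/3$, with value $1$ for $N=1$. On $E$,
every stable matching fills the other copies with their private students. The
exceptional copy holds a private student only if no original student prefers that
copy to its assignment. Deleting the other copies and all private students
therefore leaves a stable matching of the line market at $t$. Conversely, any
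such matching extends to a stable one: fill the free seats of each copy with its
best private students. This proves (a).

A matching with radius at least $r$ stays stable when the exceptional copy moves
to $t'$. The same deletion then gives (b).
\end{proof}

\head{Chains.}
Given students $z_1,\dots,z_{2N}$ with arbitrary affine scores, we arrange that
they apply to $b$ one after another. For $1\le l<2N$, add a student $v_l$ with
score $\Gamma(t-W/2)$, a left college $b_l^-$ and a right college $b_l^+$. Both
colleges have one seat. The lists, with undefined colleges omitted, are
\[
z_l:\ b^+_{l-1}\succ b\succ b^-_l,\qquad v_l:\ b^-_l\succ b^+_l .
\]
For large $\Gamma$, college $b_l^-$ prefers $z_l$ to $v_l$, and $b_l^+$ prefers
$v_l$ to $z_{l+1}$. A chain has two properties.
\begin{enumerate}
\item[(C1)] \emph{If a stable matching $\mu$ assigns $z_l$ to $b$, then
$z_1,\dots,z_{l-1}\in\cH_\mu(b)$.} Indeed, if $z_{i+1}$ is not at $b_i^+$, then
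$v_i$ is there. So $z_i$ is at $b_i^-$, and the argument repeats with $i-1$.
\item[(C2)] \emph{For every $l$, there is an assignment of the chain that sends
$z_l$ alone to $b$, is stable at all $b_i^\pm$, and contributes exactly
$z_1,\dots,z_{l-1}$ to $\cH_\mu(b)$.} Use the pairs $(z_i,b_i^-)$ and
$(v_i,b_i^+)$ for $i<l$, and the pairs $(v_i,b_i^-)$ and $(z_{i+1},b_i^+)$ for
$i\ge l$.
\end{enumerate}

\subsection{The robustness--cost tradeoff}

We construct a line market whose minimum cost runs through
$1,\lambda,\lambda^2,\dots$ and then resets, $\Omega(n)$ times in all. The same
students cause the increases in every round.

\begin{theorem}[The tradeoff is tight]\label{thm:costlower}
There is an absolute constant $c_0>0$ with the following property. For all
$n\ge14$, $\phi\ge5$, $\lambda>1$ and $K\ge2$, there is a basic market with $n$
students, two attributes, nonnegative costs and a $\phi$-smooth profile such
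that, for every $r>0$,
\[
\Pr\bigl[\,1\le C^*(0)\le K\text{ and }C^*(r)\ge\lambda C^*(0)\,\bigr]
\ge c_0\min\{1,\phi n^2Lr\},
\]
where $L=\min\{n,1+\log_\lambda K\}$.
\end{theorem}

\begin{proof}
Put $N=\lfloor n/14\rfloor$, $J=\min\{N,1+\lfloor\log_\lambda K\rfloor\}$ and
$W=N+1$.

\smallskip\noindent\emph{The line market.}
All capacities are $1$. Take a chain $w_1,a_1,\dots,w_N,a_N$, in this order, in
which $a_i$ has score $i$ and $w_i$ has score $2i-t$. For $1\le j\le J$, add
students $y_j$ and $y'_j$ with scores $t-j/(J+1)$ and $0$, a left college $o_j^-$
and a right college $o_j^+$. The lists are
\[
y_j:\ o_j^-\succ b\succ o_j^+,\qquad y'_j:\ o_j^+\succ o_j^- .
\]
College $o_j^-$ prefers $y'_j$, and $o_j^+$ prefers $y_j$. Each pair $(a_i,b)$
costs $1$, and every other pair containing $b$ costs $\lambda^J$. The pair
$(y_j,o_j^-)$ costs $\lambda^j-\lambda^{j-1}$. All other pairs cost $0$.

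\smallskip\noindent\emph{The minimum cost.}
For $1\le i\le N$ and $0\le j\le J$, let
\[
I_{i,j}=\Bigl(i+\frac j{J+1},\ i+\frac{j+1}{J+1}\Bigr).
\]
We claim that for $t\in I_{i,j}$ the minimum cost of a stable matching is
$\lambda^j$. At such $t$, student $a_i$ beats all its predecessors in the chain,
and $y_l$ beats $a_i$ exactly when $l\le j$.

For the upper bound, assign $a_i$ to $b$ as in (C2). For $l\le j$, give $y_l$ and
$y'_l$ their first choices. For $l>j$, give $o_l^-$ and $o_l^+$ their first
choices. This matching is stable at every $o_l^\pm$. The set $\cH_\mu(b)$
consists of the predecessors of $a_i$ and the students $y_l$ with $l>j$, so the
matching is stable at $b$ too. Its cost is
$1+\sum_{l\le j}(\lambda^l-\lambda^{l-1})=\lambda^j$.

For the lower bound, take any stable matching. College $b$ is matched, because
$w_1$ ranks it first. If its partner is not some $a_l$, the cost is at least
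$\lambda^J$. If its partner is $a_l$, then $w_l\in\cH_\mu(b)$ by (C1). Hence
$l\ge2l-t$, and so $l\le i$. The students $y_1,\dots,y_j$ then beat $a_l$, so
stability forces them to be at their first choices. The cost is at least
$\lambda^j$.

\smallskip\noindent\emph{The probability.}
Apply Lemma~\ref{lem:amplify} with $N$ copies. Suppose that $E$ holds and that
$t\in I_{i,j-1}$ is at distance less than $\rho$ from the right endpoint, where
$1\le j\le J$. Then $C^*(0)=\lambda^{j-1}\in[1,K]$. The image of any matching
with radius at least $r$ is stable at some point of $I_{i,j}$, so
$C^*(r)\ge\lambda^j$. The probability of this situation is at least
\[
\frac13\cdot\frac{NJ}{W}\min\Bigl\{\rho,\frac1{J+1}\Bigr\}
\ge\frac13\min\Bigl\{\phi N^2Jr,\ \frac14\Bigr\}.
\]
Here $N\ge n/28$ and $J\ge L/28$. The market has at most $7N$ students and at
most $7N$ colleges. Lemma~\ref{lem:pad} in the appendix turns it into a basic
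market of size $n$ without changing $C^*(0)$ or decreasing $C^*(r)$.
\end{proof}

Taking $K=2$ and $\lambda=2^{1/n}$ gives $L=n$, and hence the following
consequence.

\begin{corollary}[Exact cost minimization]
For $n\ge14$ and $\phi\ge5$, there is a basic market with two attributes,
nonnegative costs and a $\phi$-smooth profile in which, with probability at least
$c_0$, every minimum-cost stable matching has radius less than $1/(\phi n^3)$.
\end{corollary}

\subsection{Larger capacities}

With two seats per college, the second bound of Corollary~\ref{cor:tradeoff}(a)
fails by a factor of order $n$. Hence Theorem~\ref{thm:main} does not extend to
capacities, although Theorem~\ref{thm:DA} holds for them.

\begin{proposition}[Two seats]\label{prop:two}
For $N\ge1$ and $\phi\ge5$, there is a market with $\Theta(N)$ students and
colleges, capacities at most $2$, two attributes, costs in $\{0,1\}$ and a
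$\phi$-smooth profile such that, for every $r>0$,
\[
\Pr[C^*(0)=0<C^*(r)]\ge\tfrac13\min\{\phi N^3r,\tfrac14\}.
\]
\end{proposition}

\begin{proof}
Let $b$ have two seats, and let $W=N^2$. Take two chains
$w_1,a_1,\dots,w_N,a_N$ and $w'_1,a'_1,\dots,w'_N,a'_N$. Give $a_i$ the score
$iN$ and $a'_j$ the score $t+j$. The scores of $w_i$ and $w'_j$ are lower than
these by $\frac14$. The pairs $(w_i,b)$ and $(w'_j,b)$ cost $1$, and all other
pairs cost $0$.

In a stable matching $b$ is full, because $w_1$ and $w'_1$ rank it first. By
(C1), it holds one student from each chain. If the cost is zero, it holds some
$a_i$ and $a'_j$, and $w_i,w'_j\in\cH_\mu(b)$. This requires
$|t-(iN-j)|\le\frac14$. Conversely, if this inequality is strict, then (C2) gives
a stable matching of cost zero.

The numbers $iN-j$ are the integers $0,\dots,N^2-1$. For each such integer $l$,
the minimum cost is therefore zero on $(l,l+\frac14)$ and positive on
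$(l+\frac14,l+\frac34)$. Apply Lemma~\ref{lem:amplify} with $N$ copies, so that
$\rho=\phi N^3r$. Given $E$, the stated event has probability at least
$\min\{\rho,\frac14\}$.
\end{proof}

Finally, large colleges do not improve the guarantee of Theorem~\ref{thm:DA}.

\begin{theorem}[Equal capacities]\label{thm:caplower}
Let $q\ge4$ and $N\ge1$.
\begin{enumerate}
\item[(a)] There is a line market with at most $3Nq$ students and $N+1$ colleges,
all of capacity $q$, in which every choice of a stable matching for each
$t\in[0,W]$ changes at least $Nq^2/36$ times.
\item[(b)] For $\phi\ge5$, there is a market with $n\le4Nq$ students, $2N$
colleges of capacity $q$, two attributes and a $\phi$-smooth profile such that
$\Pr[R<r]\ge\frac13\min\{\phi nQr/288,\ \frac18\}$ for every $r>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $d=\lfloor(q-1)/3\rfloor$, so that $d\ge q/6$, and put $W=N(2d+2)$.

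\smallskip\noindent\emph{The line market.}
There are $N$ blocks $\beta=0,\dots,N-1$. Block $\beta$ has a left college
$b_\beta$, a center $t_\beta=(2\beta+1)(d+1)$ and a local parameter
$\tau=t-t_\beta+d$. Each of its students has score
$\Gamma(2t_\beta t-t_\beta^2)$ plus a \emph{local score}. For large $\Gamma$, the
students of block $\beta$ beat all other students whenever $0\le\tau\le2d$. The
block contains:
\begin{itemize}
\item for each $0\le i<d$, two students with local score $\tau-2i$ and two with
local score $2i+2-\tau$, all listing only $b$;
\item $q-3d-1$ students with local score $2$, listing only $b$;
\item students $x_1,\dots,x_d$ with the list $b\succ b_\beta$, where $x_j$ has
local score $j/(d+1)$;
\item $q$ \emph{reserves} with local score $2+\tau$ and the list
$b_\beta\succ b$.
\end{itemize}
The block has $2q+2d-1\le3q$ students. College $b_\beta$ prefers every $x_j$ to
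every reserve.

\smallskip\noindent\emph{The cutoff is forced.}
Let $\tau=2i+\theta$, where $0\le i<d$ and $\theta\in(0,1)$ is not a multiple of
$1/(d+1)$. Call the two students of the block with local score $\theta$ the
\emph{twins}. Among the students who list only $b$, exactly
\[
2i+2(d-i)+(q-3d-1)=q-d-1
\]
beat both twins. Take a stable matching $\mu$, and let $l$ be the number of
students $x_j$ of this block who are not at $b$. They are at $b_\beta$, so
exactly $l$ reserves are not at $b_\beta$.

College $b$ holds at most $(q-d-1)+(d-l)+l=q-1$ students who beat both twins. By
stability, it holds a twin. It must then also hold the $q-d-1$ students counted
above and the $l$ displaced reserves. Together with the $d-l$ students $x_j$ at
$b$, these occupy $q-1$ seats. So one twin is at $b$ and the other is in
$\cH_\mu(b)$. It follows that, in every stable matching,
\[
\mu(x_j)=b\quad\Longleftrightarrow\quad j/(d+1)>\theta .
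\]

\smallskip\noindent\emph{Counting.}
Consider the points $\tau=2i+j/(d+1)$, for $0\le i<d$ and $1\le j\le d$, in all
blocks. There are $Nd^2$ of them. Each has an open interval of length $1/(d+1)$
on either side, and no matching is stable at a point of both intervals. This
proves (a).

For (b), apply Lemma~\ref{lem:amplify} with $N$ copies. On $E$, we have $R<r$
whenever $t$ lies to the left of one of these points at distance less than
$\min\{\rho,1/(d+1)\}$. Hence
\[
\Pr[R<r]\ge\frac13\cdot\frac{Nd^2}{W}\min\Bigl\{\rho,\frac1{d+1}\Bigr\}
\ge\frac13\min\Bigl\{\phi N^2d^2r,\ \frac18\Bigr\}.
\]
Finally, $nQ\le8N^2q^2\le288N^2d^2$.
\end{proof}

\section{Summary and Conclusions}\label{sec:concl}

We determined the smoothed scale of robustness in the attribute--salience model,
for a fixed number of attributes and independent salience vectors of bounded
density. In one-to-one markets, deferred acceptance achieves a radius of order
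$n^{-2}$ with constant probability, and no rule has a better guarantee over all
markets. Exact cost minimization can reduce this to $n^{-3}$. The factor
$\min\{n,1+\log_\lambda K\}$ describes the transition between the two scales. The
guarantee for deferred acceptance extends to capacities, whereas the guarantee
for costs fails with two seats.

We have not optimized the dependence on $m$. Our examples for the bound
$O(\phi nQr)$ have $Q=\Theta(n)$, and the correct order with far fewer seats than
students remains open.

\appendix

\section{Completing the Preference Lists}

\begin{lemma}[Padding]\label{lem:pad}
Consider a market with unit capacities, $n_1$ students, $n_2$ colleges,
nonnegative costs and a $\phi$-smooth profile. For every $n\ge n_1+n_2$, it
extends to a basic market of size $n$ with a $\phi$-smooth profile such that, for
every realization, $C^*(0)$ is unchanged and no $C^*(r)$ decreases.
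\end{lemma}

\begin{proof}
Add $1$ to all attributes, and add $n-n_1$ new students with zero attributes and
arbitrary complete lists. Every college prefers all old students to all new ones.
Add $n-n_2\ge n_1$ new colleges with independent uniform salience vectors. Extend
each old list first by the new colleges and then by the missing old colleges. All
newly available pairs cost $0$.

In a stable matching, no old student is assigned below all the new colleges.
Otherwise each of these at least $n_1$ colleges would hold a different one of the
other $n_1-1$ old students. So every old student is at a college on its original
list or at a new college.

Project a stable matching to the old market by deleting the new agents. This
preserves the cost. If $x\in\cH(b)$ in the projection, then $x\in\cH(b)$ before
the projection, so $b$ holds an old student whom it prefers to $x$. The same
holds under every salience vector for which the matching is stable at $b$. Hence
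the projection is stable, and its radius is at least as large.

It remains to extend a stable matching $\nu$ of the old market. The agents left
unmatched by $\nu$, together with the new agents, form a balanced market. Choose
a stable matching of it, and add its pairs to $\nu$. By the same counting
argument, each old student unmatched by $\nu$ gets a new college; the colleges on
its original list are all full in $\nu$. Thus an old student can prefer to its
assignment only a college on its original list or a new college. The former
prefers its partner, by the stability of $\nu$. The latter case arises only for a
student unmatched by $\nu$, and gives no blocking pair by the stability of the
added matching. A new student cannot block with a college matched by $\nu$, which
holds an old student, nor with a college of the added matching. So the extension
is stable, and it has the same cost as $\nu$.
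\end{proof}

\end{document}
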